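# A Filtering Framework for Asynchronous Symmetric Diffusion Schemes: Every Order, the Synchronous Time Step, and Arbitrary Bounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel solvers for partial differential equations lose time waiting for data from neighboring processing elements (PEs). Asynchronous schemes use old data instead. If old values are used as they are, accuracy is lost. If they are extrapolated, accuracy returns, but the time step has to shrink as the delay grows.

We remove this conflict for explicit schemes with a symmetric diffusion matrix, at any time step strictly inside the synchronous stability range. Each PE passes its boundary values through a recursive filter before sending them. The receiver extrapolates, with any degree $p\ge2$, from any $p+1$ of the last $q$ time levels. The resulting switched system is stable under every switching sequence, uniformly in the number of PEs. For smooth solutions it deviates from the synchronous solution by $O((q^2\Delta t)^p)$. For the heat equation with PEs of width $n$ and large $q\ge n^2$, an overlapping version has an error constant of order $(q/n)^{2p}$. This order is optimal among deterministic algorithms whose nearest-neighbor messages take $q/2$ steps.

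## I. Introduction

On a machine with very many PEs, an explicit time step can cost less than the message that must precede it. Donzis and Aditya [2] proposed computing with whatever neighboring data have already arrived. Lee, Bhattacharya and Gupta [1] modeled this as a switched system, whose number of modes is exponential in the number of PEs. They asked for a rigorous account of the tradeoff between speed and accuracy that does not enumerate the modes.

The scheme in [1] is bounded in the maximum norm, but stale values degrade its accuracy [2]. Asynchrony-tolerant schemes [3] restore the formal order by extrapolating in time, and they are used in large flow simulations [4], [5]. Their stability limit falls as the delay grows, roughly in inverse proportion [4]. The limit also falls for the corrected equations of [6]. If a delay of $q$ steps forces a step $q$ times smaller, then one message latency covers no more physical time than one synchronous step. We know of no earlier asynchronous scheme of arbitrary order that is proved stable, under arbitrary bounded delays, at a step independent of the delay.

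This paper gives such a scheme. We assume a symmetric diffusion matrix, a step strictly below the synchronous limit, a bounded number of neighbors per PE, and time-stamped messages with a known delay bound $q$. The contributions are:

a) *Stability* under arbitrary switching, for every extrapolation degree $p\ge2$ and every partition, with the stencil and time step unchanged. The stability constant depends on $q$ but not on the number of PEs or steps (Theorem 4.1).

b) A worst-case *convergence rate* that matches the synchronous one up to a relative correction $O((q^2\lambda_{\min})^p)$, when $q^2\lambda_{\min}$ is small. Here $\lambda_{\min}>0$ is the smallest eigenvalue of the diffusion matrix (Theorem 5.1).

c) An *error bound* of order $(q^2\Delta t)^p$ for smooth solutions (Theorem 6.1). For fixed $q$, order $p$ persists with Lipschitz advection and reaction terms (Theorem 6.2).

d) *Matching upper and lower bounds* for the heat equation, in both $q$ and the PE width $n$, for large $q\ge n^2$. The upper bound uses overlap when $n\ge4$ (Theorem 6.3).

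There are other ways to hide latency. The swept rule [7] reproduces the synchronous solution, but covers only $O(n)$ steps per exchange. Chebyshev methods [8] reduce the number of synchronous rounds to about its square root by changing the integrator, so the scale $q^2$ is to be expected. Here that scale is reached by the given scheme, at every order and without waiting.

Several of our tools are classical. The filter is built from exponential smoothing [9], and its stabilizing effect resembles that of the Du Fort–Frankel scheme [10]. Numerical ranges and slowly responding multistep formulas were used in [11] to stabilize implicit-explicit splittings. Varying delays are treated by a small-gain argument, as in [12]. The lower bounds follow the function-theoretic approach of [13] and the domain-of-dependence argument of [14].

Section II states the problem and shows why plain extrapolation fails. Section III defines the filter and the switched error system. Sections IV, V and VI treat stability, convergence rate and error. Section VII gives examples, and Section VIII concludes.

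## II. Problem Formulation

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\nabla v(k)=v(k)-v(k-1)$. Transfer functions act causally on sequences that vanish for $k<0$. The variable $z$ is the forward shift and $s=z-1$, so $\nabla$ corresponds to $s/z$. We write
$$\|v\|_{\rho,k}^2=\sum_{j=0}^k\rho^{-2j}\|v(j)\|^2 .$$
By Parseval's identity, a transfer function analytic on $|z|\ge\rho$, including infinity, has gain in this norm at most its supremum there.

The synchronous scheme is
$$U^*(k+1)=(I-L)U^*(k)+F(k).\tag{1}$$
The model case is $u_t=\alpha\Delta u$ on a $d$-dimensional box with Dirichlet conditions. There $L$ is $r=\alpha\Delta t/\Delta x^2$ times the standard $(2d+1)$-point matrix. We call this the *heat scheme*.

The unknowns are partitioned among $N$ PEs, which gives blocks $U_a$ and $L_{ab}$. Fix integers $p\ge2$ and $q\ge m:=p+1$. We assume the following throughout.

- **(A1)** $L$ is real symmetric and $0\le L\le(2-\gamma)I$, where $0<\gamma\le1$. For the heat scheme, such a $\gamma$ exists whenever $r<1/(2d)$.
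- **(A2)** Each PE has at most $\chi-1$ neighbors, written $b\sim a$. All other off-diagonal blocks $L_{ab}$ vanish.
- **(A3)** At step $k$, each PE holds, from each neighbor, the messages of at least $m$ of the levels $k-q+1,\dots,k$.

Subject to (A3), messages may be delayed, reordered, lost or never sent. The levels used may vary arbitrarily between links and between steps.

Let $S$ be the block diagonal part of $L$. Fix a number $\delta\ge q$ such that
$$S\le\beta(I+qL),\qquad \beta:=\delta/q^2 .\tag{2}$$
The choice $\delta=2q^2$ is always valid. A smaller value is used in Section VI.

Positive constants $c$ and $K$ depend only on $p,\gamma,\chi$, and may change from line to line. Constants $K_\delta$ may also depend on $\delta$. None depends on $N$, on $k$ or on the delays.

We first show that extrapolating the raw values cannot work, whichever levels are chosen in the older half of the buffer.

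**Proposition 2.1.** *Consider the one-dimensional heat scheme with one point per PE and $0<r\le1/2$. Replace every neighboring value by its polynomial extrapolation from the levels $k-j_0,\dots,k-j_p$, where the $j_i$ are fixed distinct integers in $[q/2,q)$. If $rq>27$, the scheme has an exponentially growing solution for all large $N$.*

*Proof.* Let $\Phi(z)$ be the transfer function of the extrapolation, and let $h(z)=2r\Phi(z)/(z-1+2r)$. The $l$-th sine mode admits the time dependence $z^k$, $|z|>1$, exactly when $h(z)\cos\frac{l\pi}{N+1}=1$.

The function $h$ is analytic and nonconstant on $|z|>1$. If it takes a real value of modulus at least one, then by the open mapping theorem it takes an interval of such values. This gives a growing mode for all large $N$.

Otherwise $h=2\omega/(1+\omega^2)$, with $\omega$ analytic and $|\omega|<1$. Since $h=O(|z|^{-q/2})$ at infinity, Schwarz's lemma gives $|\omega|\le|z|^{-q/2}$. For $t=1/(2q)$, it follows that
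$$h(e^t)\le1/\cosh(1/4)\le32/33 .$$
The Lagrange remainder formula gives $\Phi(e^t)\ge1-(qt)^m/m!\ge47/48$. Hence $(e^t-1)/(2r)\ge5/512$. Since $q>54$, we have $e^t-1\le1.05\,t$. Therefore $rq\le27$, a contradiction. ∎

## III. A Switched System Approach

For $\tau\ge1$, let
$$H_\tau=\frac{\tau s}{1+\tau s}.$$
This filter subtracts an exponential moving average from its input, and needs one stored number. Let $B$ be a large constant, to be fixed in Lemma 4.2. Define
$$\Lambda=(1-H_q^{m})^{m}\,(1-H_T^2H_M^{p-1}),\qquad T=Bq,\quad M=B^3\delta,\tag{3}$$
and put $\varepsilon=1-\Lambda$. Since $\varepsilon=O(s^m)$ at $s=0$, the filter reproduces polynomials of degree $p$.

Each part of (3) has a role. The first factor removes the frequencies that extrapolation amplifies. The term $H_T^2$ acts like an added second time derivative at the interfaces, which limits the speed of propagation. The factor $H_M^{p-1}$ cancels that term at low frequencies and restores the order.

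**The algorithm.** The levels $0,\dots,p$ are computed and exchanged synchronously. Let $\bar U(k)$ be the polynomial of degree at most $p$ through them. Put $V=U-\bar U$ for $k\ge0$, and $V=0$ for $k<0$. The transmitted signal is
$$y=\bar U+\Lambda V .$$
Thus $y$ is $U$ passed through $\Lambda$, with the filter initialized on $\bar U$. The values $y(j)=\bar U(j)$ for $j\le p$ are known to the neighbors from the start.

At step $k\ge p$, PE $a$ extrapolates $y_b$ to level $k$ from any $m$ levels provided by (A3). Call the result $\hat y_{ab}(k)$. The update is
$$U_a(k+1)=(I-L_{aa})U_a(k)-\sum_{b\sim a}L_{ab}\,\hat y_{ab}(k)+F_a(k).\tag{4}$$
Only the entries of $y_b$ that a neighbor needs are filtered and sent. Each needs $m^2+m$ filter states, whatever the value of $q$.

A *mode* of (4) is a choice of $m$ levels on every link. The next lemma covers all modes at once.

**Lemma 3.1.** *Let $\hat v$ be the polynomial extrapolation of a vector sequence $v$ to level $k$, from any $m$ of the levels $k-q+1,\dots,k$. Then*
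$$\|v(k)-\hat v\|\le q^p\sum_{j=k-q+1}^k\|\nabla^mv(j)\| .$$

*Proof.* Let the levels be $t_0<\dots<t_p$. We may assume $t_p<k$. Newton's formula gives
$$v(k)-\hat v=\prod_{i=1}^p(k-t_i)\,\big(v[t_1,\dots,t_p,k]-v[t_0,\dots,t_p]\big).$$
Inserting a missing integer between the extreme nodes writes a divided difference as a convex combination of two others, of the same order and smaller span. By induction, both divided differences above are convex combinations of the vectors $\nabla^pv(j)/p!$ with $t_0+p\le j\le k$. Any two of the vectors $\nabla^pv(j)$ differ by at most the sum in the statement. ∎

Since $L\ge0$, we can write $L_{ab}=L_{aa}^{1/2}J_{ab}L_{bb}^{1/2}$ with $\|J_{ab}\|\le1$ for $b\sim a$. Set the other blocks of $J$ to zero. Then
$$L-S=S^{1/2}JS^{1/2},\qquad\|J\|\le\chi-1,\qquad L\le\chi S .$$
Also $0\le S\le(2-\gamma)I$.

Let $e=U-U^*$ and $V^*=V-e$. Put $\xi=\nabla^mV^*$. Thus $\xi(k)=0$ for $k\le p$, and $\xi(k)=\nabla^mU^*(k)$ for $k>p$. The switching enters only through
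$$g_a(k)=\sum_{b\sim a}J_{ab}L_{bb}^{1/2}\big(y_b(k)-\hat y_{ab}(k)\big),$$
which we take to be zero for $k<p$. Define
$$P(z)=sI+L+\varepsilon(z)(S-L),\qquad R=P^{-1},\qquad\mathcal G=(qs/z)^m\Lambda\,S^{1/2}RS^{1/2}.$$

Subtract (1) from (4), and use $y-U^*=\Lambda e-\varepsilon V^*$. This gives
$$e=RS^{1/2}w,\qquad w=f+g,\qquad f=\varepsilon\,(z/s)^mJS^{1/2}\xi .\tag{5}$$
The sequence $x:=q^mS^{1/2}\nabla^my$ satisfies
$$x=q^m\Lambda S^{1/2}\xi+\mathcal Gw .\tag{6}$$
By Lemma 3.1, (A2) and the Cauchy–Schwarz inequality,
$$\|g(k)\|^2\le\frac{\chi^2}{q}\sum_{j=k-q+1}^k\|x(j)\|^2 .\tag{7}$$
Equations (5) and (6) do not depend on the switching, and (7) holds in every mode.

## IV. Stability

Until $B$ is fixed, the constants $c$ and $K$ are independent of $B$. We assume $B\ge2/\gamma$, and work in the region
$$\Omega=\{z\ne1:\ |z|\ge1-\min(\gamma|s|/4,\ 1/M)\}.$$

For $z\in\Omega$ and $0\le t\le2-\gamma$, we have
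$$|s+t|\ge\tfrac{\gamma}{11}(|s|+t).\tag{8}$$
Indeed, $|s+t|\ge|z|-|1-t|\ge\gamma t/2-\gamma|s|/4$, while $|s|\le|s+t|+t$. Together these give $t\le5|s+t|/\gamma$, and (8) follows.

Taking $t=1/\tau$ shows that on $\Omega$,
$$\tfrac12\min(1,\tau|s|)\le|H_\tau|\le K\min(1,\tau|s|),\qquad|1-H_\tau|\le\frac K{1+\tau|s|}.$$
Put $Y=\min(1,T|s|)$. Since $m\ge3$ and $T=Bq$,
$$\frac{\min(1,q|s|)^m}{1+T|s|}\le\frac{Y^3}{B}.\tag{9}$$
Write
$$\varepsilon=H_T^2H_M^{p-1}+(1-H_T^2H_M^{p-1})\big(1-(1-H_q^m)^m\big).$$
The second term is at most $K$ times the left side of (9). We obtain
$$|\Lambda|\le\frac K{(1+q|s|)^m(1+T|s|)},\qquad|\varepsilon|\le K\min\big(Y^2,\ T^2M^{p-1}|s|^m\big),\tag{10}$$
$$|\varepsilon-H_T^2|\le K\big(YT/M+Y^3/B\big).\tag{11}$$
The bounds (10) also hold on the disc $|s|\le1/(2M)$.

For a complex unit vector $v$, let $\lambda=v^*Lv$ and $\sigma=v^*Sv$. Then
$$v^*Pv=\varphi:=s+\lambda+(\sigma-\lambda)\varepsilon,$$
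where
$$0\le\lambda,\sigma\le2-\gamma,\qquad|\sigma-\lambda|\le\chi\sigma,\qquad\sigma\le\beta(1+q\lambda).\tag{12}$$
The following scalar estimate is the main step.

**Lemma 4.1.** *If $B$ is large enough in terms of $p,\gamma,\chi$, then for all $z\in\Omega$ and all $(\lambda,\sigma)$ satisfying (12),*
$$|\varphi|\ge c\,(|s|+\sigma Y^3),\qquad\sigma\le K\beta\,(q+1/|s|)\,|\varphi| .\tag{13}$$

*Proof.* We choose a small constant $c_1$, then a large constant $K_1\ge1$, and $B$ last.

*Case 1: $\sigma Y^2\le c_1(|s|+\lambda)$.* By (8) and (10), $|\varphi|\ge\frac\gamma{22}(|s|+\lambda)$ if $c_1$ is small. Both claims follow, the second from (12).

*Case 2: $\sigma Y^2>c_1(|s|+\lambda)$.* Now $\lambda\le K\sigma Y^2$, so (12) gives
$$\sigma\le\beta+K\beta q\,\sigma Y^2 .\tag{14}$$
Put $\Xi=1/T+\sigma Y^2$. Since $\beta T/M=1/(BT)$ and $\beta qT/M=1/B^2$, inequality (14) implies
$$\sigma T/M\le K\Xi/B .\tag{15}$$
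Write $H=H_T$ and $\varphi_0=s+\lambda(1-H^2)+\sigma H^2$. By (11) and (15),
$$|\varphi-\varphi_0|\le KY\Xi/B\le K(|s|+\sigma Y^3)/B .$$
It is therefore enough to prove the first claim for $\varphi_0$.

Suppose first that $T|s|\ge K_1$. Then $Y=1$ and $\varphi_0=s+\sigma+(\lambda-\sigma)(1-H^2)$. Hence
$$|\varphi_0|\ge\tfrac\gamma{11}(|s|+\sigma)-K\sigma/K_1,$$
with $K$ independent of $K_1$. This suffices when $K_1$ is large.

Suppose now that $T|s|<K_1$. We use the identities
$$\frac sH=s+\frac1T,\qquad\frac1H-H=\frac1{Ts}+\frac1{1+Ts},\qquad\operatorname{Re}H=|H|^2\Big(1+\operatorname{Re}\frac1{Ts}\Big).$$
They give
$$\operatorname{Re}\frac{\varphi_0}H=\frac1T+\sigma|H|^2+\operatorname{Re}s+\lambda\operatorname{Re}\frac1{1+Ts}+(\lambda+\sigma|H|^2)\operatorname{Re}\frac1{Ts}.\tag{16}$$
The first two terms add up to at least $\Xi/4$. From $|z|\ge1-1/M$ we get
$$\operatorname{Re}s\ge-|s|^2/2-1/M\ge-K/(BT).$$
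So the third term is at least $-K\Xi/B$, and the fourth is nonnegative for large $B$. By (15), the fifth is at least
$$-K\sigma Y^2\Big(\frac1{2T}+\frac1{MT|s|^2}\Big)\ge-K\Big(\frac{\sigma Y^2}T+\frac{\sigma T}M\Big)\ge-\frac{K\Xi}B .$$
For large $B$, the right side of (16) is thus at least $\Xi/8$. Therefore
$$|\varphi_0|\ge Y\Xi/16\ge c(|s|+\sigma Y^3).$$

Finally, (14) and the first claim give $\sigma\le K\beta(1/|s|+q/Y)|\varphi|$. Since $q/Y\le q+1/|s|$, the second claim follows. ∎

**Lemma 4.2.** *There is $B=B(p,\gamma,\chi)$ such that $R$ is analytic on $\Omega$ and at infinity. With $\Gamma=K\min\{Y^{-3},\ \beta(q+1/|s|)\}$, we have on $\Omega$*
$$\|R\|\le\frac K{|s|},\qquad\|S^{1/2}RS^{1/2}\|\le\Gamma,\qquad\|RS^{1/2}\|^2\le\frac{K\Gamma}{|s|},\qquad\|\mathcal G\|\le\frac1{4\chi}.\tag{17}$$

*Proof.* By Lemma 4.1, every vector $v$ satisfies
$$|s|\,\|v\|^2\le K|v^*Pv|,\qquad\|S^{1/2}v\|^2\le\Gamma|v^*Pv| .$$
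The first inequality shows that $P$ is invertible, and bounds $R$. If $v=RS^{1/2}u$, then $|v^*Pv|\le\|S^{1/2}v\|\,\|u\|$. This gives the next two bounds.

By (9) and (10), $|qs/z|^m|\Lambda|\le KY^3/B$. Hence $\|\mathcal G\|\le K/B$, and we fix $B$ so that this is at most $1/(4\chi)$. ∎

From now on $B$ is absorbed into the constants.

**Proposition 4.1.** *Let $\rho\ge1-1/M$. Suppose that on $|z|\ge\rho$ the function $R$ is analytic, (10) holds, and $\|\mathcal G\|\le1/(4\chi)$. This is the case for every $\rho>1$. Then, for every switching sequence and every $k$,*
$$\|w\|_{\rho,k}\le Kq^2\delta^{p-1}\|S^{1/2}\xi\|_{\rho,k}.\tag{18}$$

*Proof.* Since $\rho^{-q}\le2$, inequalities (6) and (7) give
$$\|g\|_{\rho,k}\le2\chi\|x\|_{\rho,k}\le Kq^m\|S^{1/2}\xi\|_{\rho,k}+\tfrac12\|w\|_{\rho,k}.$$
By (10), $|\varepsilon\,(z/s)^m|\le Kq^2\delta^{p-1}$, which bounds $f$. Now use $w=f+g$ and $q^m\le q^2\delta^{p-1}$. ∎

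**Theorem 4.1.** *Under (A1)–(A3), for every switching sequence and every $k$, the scheme (4) satisfies*
$$\|U(k)\|\le K_\delta\Big(\|U(0)\|+\sum_{j<k}\|F(j)\|\Big).$$

*Proof.* The synchronous solution satisfies this bound with constant one. On the spectrum of $L$ we have $|1-\lambda|\le1-\gamma\lambda/2$, so $\|L^m(I-L)^j\|\le K(1+j)^{-m}$. By superposition,
$$\sum_{j\le k}\|\xi(j)\|\le K\Big(\|U(0)\|+\sum_{j<k}\|F(j)\|\Big).$$
For a fixed switching sequence, $e$ is a causal linear function of $\xi$. It is therefore enough to show that $\|e(k)\|\le K_\delta$ when $\xi$ is a unit impulse. Let $t$ denote the time elapsed since the impulse. For the rest of the proof, sequence norms are unweighted $\ell^2$ norms over an arbitrary finite horizon.

Letting $\rho\downarrow1$ in (18) and (6) gives $\|w\|+\|x\|\le K_\delta$.

The region $\Omega$ contains every $z\ne1$ with $|z|\ge1-|s|/(2M)$. So for $1<|z|\le2$, it contains the disc of radius $|s|/(4M)$ about $z$. On that disc $\|\mathcal G\|\le K_\delta|s|^p$, by (17). Cauchy's estimate and the maximum principle give $\|z\mathcal G'(z)\|\le K_\delta$ on $|z|>1$.

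Multiplying (6) by $t$ gives
$$tx=t\,(q^m\Lambda S^{1/2}\xi)+\mathcal G(tw)-z\mathcal G'w .$$
The sequences $\Lambda S^{1/2}\xi$ and $f$ are impulse responses of stable scalar filters, applied to bounded vectors. Their norms after multiplication by $t$ are at most $K_\delta$. By (7),
$$\|tw\|\le\|tf\|+\chi\|(t+q)x\|\le K_\delta+\tfrac14\|tw\| .$$
Hence $\|tw\|\le K_\delta$, and the Cauchy–Schwarz inequality gives $\sum_t\|w(t)\|\le K_\delta$.

It remains to bound the impulse response $R_j=\frac1{2\pi i}\oint z^{j-1}R\,dz$, for $j\ge1$. As in [15], integrate over the boundary of
$$\{|z|<1-|s|/(2M)\}\cup\{|s|<1/j\}.$$
Since $\|R\|\le K/|s|$, the circular arc contributes at most $K$. On the rest, $|s|\ge1/j$ and $|z|\le e^{-|s|/(2M)}$, so the contribution is at most $K_\delta$. The claim now follows from (5). ∎

**Remark 4.1.** The delay bound enters the filter and the constant $K_\delta$, but not the condition on the time step. No mode is ever formed, and no probability law for the delays is needed.

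## V. Convergence Rate

If $F$ is constant and $L\ge\mu I$ with $0<\mu\le\gamma$, the synchronous scheme converges to $L^{-1}F$ with factor at most $1-\mu$ per step. The asynchronous scheme retains almost all of this rate.

**Theorem 5.1.** *Assume (A1)–(A3). Let $F$ be constant and $L\ge\mu I$, where $0<\mu\le c/\delta$. Then, for every switching sequence,*
$$\|U(k)-L^{-1}F\|=O(\rho^k),\qquad\rho=1-\mu\big(1-K(\delta\mu)^p\big)\le1-\mu/2 .$$

*Proof.* Let $\eta=K_2(\delta\mu)^p$, with $K_2$ large, and let $\rho=1-(1-\eta)\mu$. Take $c$ so small that $\eta\le1/2$ and $\mu\le\gamma/(8M)$.

We check the hypotheses of Proposition 4.1. Lemma 4.2 covers the points of $\Omega$. Any other point with $|z|\ge\rho$ has $|s|\le4\mu/\gamma\le1/(2M)$, so (10) holds there.

At such a point, every $\lambda\ge\mu$ satisfies $|s+\lambda|\ge\eta\gamma\lambda/8$. If $\lambda\ge8\mu/\gamma$, this follows from $|s+\lambda|\ge\lambda/2$. Otherwise it follows from $|s+\lambda|\ge\rho-(1-\lambda)\ge\eta\mu$.

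Since $q\mu\le1$, (12) gives $\sigma\le2\beta\lambda/\mu$. By (10),
$$|(\sigma-\lambda)\varepsilon|\le K\frac{\beta\lambda}\mu\,q^2\delta^{p-1}\mu^{m}=K(\delta\mu)^p\lambda .$$
For large $K_2$, it follows that $|\varphi|\ge\eta\gamma\lambda/16$. As in Lemma 4.2, $P$ is then invertible, and
$$\|\mathcal G\|\le K(q\mu)^m\frac\beta{\eta\mu}\le\frac K{K_2}\le\frac1{4\chi}.$$

Thus (18) holds at radius $\rho$. Both $\xi(k)$ and $U^*(k)-L^{-1}F$ are $O((1-\mu)^k)$, and $1-\mu<\rho$. By (5) and (18), $\|e\|_{\rho,k}$ is bounded in $k$. ∎

**Remark 5.1.** Taking $\mu=\min\{\lambda_{\min}(L),c/\delta\}$ shows that the correct steady state is reached exponentially fast whenever $L>0$.

## VI. Error Analysis

The bounds below hold for every switching sequence. They therefore hold with probability one under any random delay model that satisfies (A3). Write $\|v\|_q^2=v^\top(I+qL)v$.

**Theorem 6.1.** *Under (A1)–(A3), for every switching sequence and every $k>p$,*
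$$\|U(k)-U^*(k)\|\le K\,\delta^p\,(k+q)\max_{p<j\le k}\|\nabla^{p+1}U^*(j)\|_q .\tag{19}$$
*If $\delta=2q^2$, the norm $\|\cdot\|_q$ may be replaced by $\|\cdot\|$.*

*Proof.* Put $\kappa=k+q$ and $\rho=1+1/\kappa$, so that $\rho^k\le3$. Let $R_S=(sI+S)^{-1}$, and split
$$RS^{1/2}=R_SS^{1/2}+Q,\qquad Q=-\Lambda\,(R_SS^{1/2})\,J\,(S^{1/2}RS^{1/2}).$$
Since $\sum_j(I-S)^{2j}S\le I/\gamma$, the Cauchy–Schwarz inequality gives
$$\|(R_SS^{1/2}w)(k)\|\le K\|w\|_{\rho,k}.$$

Next we show that $\|Q\|^2\le K\beta/|s|^2$ on $|z|=\rho$. By (8), $\|R_SS^{1/2}\|^2\le K/|s|$. Recall also that $\beta q\ge1$.

- If $|s|\le1/q$, apply (17) to the difference $Q=RS^{1/2}-R_SS^{1/2}$.
- If $|s|\ge1/q$, then $\Gamma\le K$. The product formula for $Q$ gives $\|Q\|^2\le K|\Lambda|^2/|s|\le K/(q|s|^2)$.

Since $\oint_{|z|=\rho}|s|^{-2}|dz|\le K\kappa$, Cauchy's formula and Parseval's identity give
$$\|(Qw)(k)\|\le K(\beta\kappa)^{1/2}\|w\|_{\rho,k}.$$
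As $\beta\kappa\ge1$, the same bound holds for $\|e(k)\|$.

By (2), $\|S^{1/2}\xi\|_{\rho,k}\le(\beta\kappa)^{1/2}\max_{j\le k}\|\xi(j)\|_q$. Now (18) and $\beta q^2=\delta$ give (19). If $\delta=2q^2$, use $S\le\beta I$ in place of (2). ∎

For a smooth solution, $\nabla^{p+1}U^*=O(\Delta t^{p+1})$. The error on a bounded time interval is then $O((\delta\Delta t)^p)$.

We next allow the source to depend on the solution. PE $a$ evaluates $F_a(k)$ from $U_a(k)$ and the values $\hat y_{ab}(k)$. Let $U^*$ solve the corresponding synchronous scheme, and let $Z(k)$ be the difference of the two sources. Assume the Lipschitz condition
$$\|Z\|^2\le\ell\,\Delta t\Big(\Delta t\|e\|^2+e^\top Le+\sum_a\sum_{b\sim a}\|\hat y_{ab}-U_b\|^2\Big)\tag{20}$$
at every step $k\ge p$. It holds for the heat scheme with a term $\Delta t\,\mathcal N(t,x,u,\operatorname{grad}u)$, if $\mathcal N$ is uniformly Lipschitz in its last two arguments and the gradient is a nearest-neighbor difference.

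**Theorem 6.2.** *Assume (A1)–(A3) and (20), and fix $t_f>0$. There are $\Delta t_0$ and $K'$, depending only on $p,\gamma,\chi,\delta,\ell,t_f$, with the following property. For $\Delta t\le\Delta t_0$, $p<k\le t_f/\Delta t$ and every switching sequence,*
$$\|U(k)-U^*(k)\|\le K'k\max_{p<j\le k}\|\nabla^{p+1}U^*(j)\| .$$

*Proof.* All sequence norms here are $\|\cdot\|_{\rho,k}$, with $\rho=1+\nu\Delta t$ and $\nu$ to be chosen.

Now $e=RW$, where $W=S^{1/2}w+Z$. Equation (6) gains the term $(qs/z)^m\Lambda S^{1/2}RZ$, whose gain is at most $K_\delta$. The proof of Proposition 4.1 gives
$$\|W\|\le K_\delta(\|\xi\|+\|Z\|).$$

Since $|\varepsilon|\le KT|s|$, Lemma 4.1 gives $\lambda\le|\varphi|+|s|+2\chi|\varepsilon|\le K_\delta|\varphi|$. As in Lemma 4.2, $\|L^{1/2}R\|^2\le K_\delta/|s|$. On $|z|\ge\rho$ we have $|s|\ge\nu\Delta t$, so
$$\|e\|\le\frac{K\|W\|}{\nu\Delta t},\qquad\|L^{1/2}e\|^2\le\frac{K_\delta\|W\|^2}{\nu\Delta t},\qquad\|\nabla e\|\le K\|W\| .$$

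Next, $\hat y_{ab}-U_b=(\hat y_{ab}-y_b)-\varepsilon V_b$. By Lemma 3.1 and (10), the combined norm of these sequences is at most $K_\delta\|\nabla^mV\|\le K_\delta(\|\xi\|+\|W\|)$. Substituting in (20) gives
$$\|Z\|^2\le K_\delta\,\ell\,(\nu^{-2}+\nu^{-1}+\Delta t)\,(\|\xi\|+\|Z\|)^2 .$$
Choose $\nu$ large and $\Delta t_0$ small, so that the factor in front is at most $1/4$. Then $\|Z\|\le\|\xi\|$, and hence $\|\nabla e\|\le K_\delta\|\xi\|$. The result follows from $\|e(k)\|\le\sqrt k\,\rho^k\|\nabla e\|$ and $\rho^k\le e^{\nu t_f}$. ∎

For the rest of this section, consider the heat scheme with $r<1/(2d)$, and let each PE own a cube of $n^d$ points. Cubes that touch are neighbors. Constants now depend only on $p,d,r$. Overlap reduces $\delta$ as follows.

**Proposition 6.1.** *Let $n\ge4$. There are an isometry $\Theta$ and a matrix $\mathcal L$, with at most $(2n)^d$ unknowns per PE, such that $\mathcal L\Theta=\Theta L$. The matrix $\mathcal L$ satisfies (A1), (A2) with $\chi=3^d$, and (2) with*
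$$\delta=16q+260\,q^2/n^2 .$$
*Applying (4) to $\mathcal L$, with data $\Theta U(0)$ and $\Theta F$, yields locally computed values that satisfy (19) with this $\delta$.*

*Proof.* In one dimension, across an interface at $x_0$, use the two weights $\cos\vartheta$ and $\sin\vartheta$. Here $\vartheta=\pi/4+\pi(x-x_0)/n$, clipped to $[0,\pi/2]$. Tensor products give weights $\theta_a(i)$ with these properties:

- $\theta_a$ is supported within distance $n/4$ of cube $a$, and is at least $2^{-d/2}$ on that cube.
- The vectors $\theta(i)=(\theta_a(i))_a$ have unit length.
- $\|\theta(i)-\theta(j)\|\le\pi/n$ for adjacent points $i,j$.

PE $a$ stores one unknown $v_a(i)$ for each $i$ with $\theta_a(i)>0$. Define $(\Theta u)_a(i)=\theta_a(i)u_i$ and $\Pi=I-\Theta\Theta^\top$. Let $L_0$ be block diagonal, with the principal submatrices of $L$ on these supports as its blocks. Set
$$\mathcal L=\Theta L\Theta^\top+\Pi L_0\Pi .$$
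The two terms act on orthogonal subspaces, so (A1) holds and $\mathcal L\Theta=\Theta L$. Only equal or adjacent grid points are coupled, so (A2) holds.

For scalar or vector fields, extended by zero, let $E(v)=r\sum_{\text{edges}}\|v(i)-v(j)\|^2$. Then
$$v^\top L_0v=E(v),\qquad v^\top\mathcal Lv=E(\Theta^\top v)+E(\Pi v).$$
Suppose matrices $X(i)$ have norm at most one and change by at most $\zeta$ along each edge. Since $2dr\le1$,
$$E(Xv)\le2E(v)+2\zeta^2\|v\|^2 .$$
We may take $\zeta=\pi/n$ for $\Theta$ and $\Theta^\top$, and $\zeta=2\pi/n$ for $\Pi$. Using also $v=\Theta\Theta^\top v+\Pi v$, we obtain
$$\mathcal L\le4L_0+10(\pi/n)^2I,\qquad L_0\le4\mathcal L+4(\pi/n)^2I .$$
Taking block diagonal parts preserves the first inequality and leaves $L_0$ unchanged. So the block diagonal part of $\mathcal L$ is at most $16\mathcal L+26(\pi/n)^2I$, which gives (2).

The synchronous solution for $\mathcal L$ is $\Theta U^*$, and $\Theta$ preserves $\|\cdot\|_q$. PE $a$ outputs $v_a(i)/\theta_a(i)$ on its own cube. This increases the error by a factor of at most $2^{d/2}$. ∎

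We now compare with all competing algorithms. Allow $p+2$ synchronous exchanges at the start. After that, let every message between neighbors take $\lceil q/2\rceil$ steps. Local computation, storage and message size are unrestricted. For any deterministic algorithm, the output of a PE at step $k$ then depends only on the initial data of PEs at most $p+2+2k/q$ links away.

For $F=0$, let $C^*(q,n)$ be the infimum of the constants $C$ for which some such algorithm achieves
$$\|U(k)-U^*(k)\|\le C\,(k+q)\,\|L^{p+1}U(0)\|_q$$
for all box sizes, all $k$ and all $U(0)$.

**Theorem 6.3.** *For the heat scheme with $0<r<1/(2d)$ and $p\ge2$, there is $q_0=q_0(p,d,r)$ such that*
$$c\,(q/n)^{2p}\le C^*(q,n)\le K\,(q/n)^{2p}\qquad\text{for all }q\ge\max(n^2,q_0).$$
*The upper bound is attained by (4) if $n<4$, and by its overlapping version if $n\ge4$.*

*Proof.* For $q\ge2p+2$, this latency is compatible with (A3). One initial exchange provides the overlap, and $p+1$ more start the algorithm. We have $\nabla^mU^*(j)=(-L)^m(I-L)^{j-m}U(0)$. The upper bound follows from (19), since $\delta\le Kq^2/n^2$ in both cases.

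For the lower bound, put $h=q/n$. Then $h\ge n$ and $h^2\ge q$. Take $k=\lceil h^2\rceil$. The output at a grid point depends only on data within maximum-norm distance
$$n(p+3+2k/q)\le(p+7)h .$$

Fix a smooth, nonzero $\psi\ge0$ supported in the unit ball, and let $U_i(0)=\psi(i/h)$. Take the box so large that its boundary plays no role up to step $k$. By the classical convergence of the heat scheme,
$$U^*_i(k)-(e^{r\Delta}\psi)(i/h)\to0$$
uniformly as $h\to\infty$. The function $e^{r\Delta}\psi$ is strictly positive. Fix a unit cube at maximum-norm distance more than $p+8$ from the origin. For large $q_0$, we have $U_i^*(k)\ge c$ whenever $i/h$ lies in that cube.

An algorithm with finite $C$ returns zero for zero data. By locality it also returns zero at these points, so its error is at least $ch^{d/2}$. On the other hand, Taylor's theorem and $q\le h^2$ give
$$\|L^{p+1}U(0)\|_q\le Kh^{d/2-2p-2},\qquad k+q\le3h^2 .$$
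Hence $C\ge ch^{2p}$. ∎

## VII. Examples

The following are consequences of the theorems. No numerical experiments are reported.

*The one-dimensional heat equation.* Take one point per PE, as in the simulations of [1], with fixed $r<1/2$ and zero boundary values. Let the initial value be a finite sine sum. By Theorem 6.1, the relative deviation from the synchronous solution on a bounded time interval is $O((q\Delta x)^{2p})$. Delays of order
$$q=\Delta x^{-1+1/p}$$
steps therefore preserve the $O(\Delta x^2)$ accuracy of the synchronous scheme. For the same delays, Proposition 2.1 shows that unfiltered extrapolation can be unstable unless the time step is reduced by a factor of order $q$.

*Fewer messages.* Suppose each latency is at most $q/2$. Then (A3) still holds if a PE sends only once every $\lfloor q/(2p+2)\rfloor$ steps. In the example above, each link carries $O(\Delta x^{-1-1/p})$ values per unit time, instead of order $\Delta x^{-2}$.

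*Other discretizations.* Theorems 4.1, 5.1 and 6.1 use only (A1)–(A3). They cover variable coefficients, unstructured grids and wide stencils with weights of both signs. They also cover symmetric Galerkin methods whose mass matrix is block diagonal over the PEs, after rescaling by its square root.

## VIII. Conclusions

For symmetric explicit diffusion schemes, a known bound on the delays need not cost either order of accuracy or time step. A filter at the sender makes polynomial extrapolation stable under all switching sequences at once. The remaining cost is the error constant. For the heat equation with large $q\ge n^2$, its optimal order in $q$ and $n$ is $(q/n)^{2p}$.

The results exclude the endpoint $r=1/(2d)$, nonsymmetric or nonlinear principal parts, and unbounded delays. The constant $B$ has not been optimized, and finding good values for it is the next step toward an implementation.
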